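\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Minimax estimation of the case fatality rate\\
under a drifting negative binomial delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez, Fragal\'a and Valdora gave an unbiased estimator of the case fatality
rate with error of order $n^{-1/2}$ for $n$ confirmed cases. It allows the
distribution of the time from confirmation to death to change from day to day,
provided that this distribution is known. They left open what can be done when
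it is both changing and unknown.

This question is answered here for negative binomial delays, with or without
zero inflation, whose shape $r$ is known and whose mean moves within a known
range. Daily case counts are assumed to be comparable over a recent period of
the order of the mean delay, and never much larger before it. When the total
drift is bounded, the minimax error is determined up to constants. When the
drift is unrestricted, it is determined up to logarithmic factors, and it is
attained by a nearly unbiased estimator built from polynomial approximation.

For example, let the mean delay tend to infinity, with bounded daily counts and
an outbreak that has lasted a bounded number of mean delays. A single change in
the mean delay then slows the optimal rate to $n^{-1/(r+3)}$. Unrestricted drift
slows it to $\exp\{-\sqrt{2\log\rho\,\log n}+O(\log\log n)\}$, with an explicit
$\rho>1$. In this regime the case fatality rate can be estimated consistently,
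but not at any polynomial rate.
\end{abstract}

\section{Introduction}

While an epidemic is in progress, some of the confirmed patients who will die
of the disease are still alive. An estimate of the case fatality rate has to
account for these future deaths, and the usual tool is the distribution of the
delay between confirmation and death. \citet{garske} use it to correct the ratio
of deaths to cases. Their correction is unbiased when the delay distribution is
known and the probability of death is constant.

\citet{afv} allow both the probability of death and the delay distribution
$F_d$ to depend on the day of confirmation $d$. On day $t$ they give weight
$1/F_d(t-d)$ to each recorded death among the cases of day $d$. If the $F_d$ are
known, the resulting estimator is unbiased, and its error is of order at most
$n^{-1/2}$ as long as $F_d(0)$ stays away from zero. In their analysis of
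COVID-19 in Argentina, however, they had to take $F_d$ constant. Regressions of
the delay on the date were mostly not significant, and extrapolating them to
recent days caused large errors. They suggested that methods for censored data
could overcome this, and left the problem for future work.

Related work includes the run-off triangle estimator of \citet{leelim} and the
study of \citet{overton}, who fit truncation-corrected gamma delays month by
month. \citet{goldwasser} estimate time-varying severity by deconvolution, with
a plug-in estimate of the delay distribution. \citet{yin} ask whether it helps
to learn the speed of a young cohort from its own data. I have not had access
to the full text of that preprint, and I claim no novelty for the observation
that speed and eventual rate are nearly confounded in one young cohort. I know
of no earlier minimax rate for the case fatality rate under an unknown drifting
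delay.

In this work, upper and lower bounds are proved in the zero-inflated negative
binomial family that \citeauthor{afv} found to fit the Argentine data, and in
the plain negative binomial family. The shape and a range for the mean are taken
as known, and a regularity condition is imposed on the daily counts. The upper
bounds confirm their suggestion, since the estimators need no completed cohorts
and no extrapolation in the date. The lower bounds apply to every estimator and
show how much accuracy must be lost. Unrestricted drift is the delicate case.
Each day then has its own nuisance parameter, as in \citet{neyman}, and
averaging over days removes noise but not bias. The optimal rate depends on how
nearly unbiased a daily estimator can be made before its variance becomes too
large to average out.

The pairing of polynomial estimators with moment-matching priors is due to
\citet{lns} and \citet{cailow}; see \citet{wuyang} and \citet{polywu} for its
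use in estimating the unseen. The constant $\rho$ below is the classical one for
approximating a reciprocal. It also governs the recent bounds of \citet{ali} for
Poisson mixtures, where the degree is about $\log n/\log\log n$. Here the cost
of one more degree depends on the follow-up time of each cohort. The rate comes
from finding the least favourable follow-up time.

\section{Proposed estimators and lower bounds}

\subsection{Main definitions and notation}\label{sec:def}

The present day $t$ is fixed. For $0\le j\le t$, \emph{cohort $j$} consists of
the cases confirmed on day $t-j$, which have been followed for $j$ days.
Different cases have independent outcomes.
\begin{itemize}
\item $c_j$ is the non-random size of cohort $j$, and $n=\sum_j c_j$.
\item $p_j$ is the probability that a case in cohort $j$ eventually dies.
\item $cfr(t)=n^{-1}\sum_j c_jp_j$ is the parameter of interest.
\item Given death, the delay in cohort $j$ is $0$ with probability $\pi_j$.
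Otherwise it is drawn from the negative binomial law $g_{\lambda_j}$, where
\[
g_\lambda(i)=b_i\Big(\frac{\lambda}{M}\Big)^{r}q(\lambda)^i,\quad
q(\lambda)=1-\frac{\lambda}{M},\quad
b_i=\frac{\Gamma(i+r)}{\Gamma(r)\,i!},\quad i\ge0 .
\]
Its mean is $r(M/\lambda-1)$, so $M$ is the time scale of the delay.
\item The data record which cases have died by day $t$, and with what delays.
\end{itemize}

Fix $r>0$, $\kappa>1$, $B\ge1$ and $0<\eta\le(1-2^{-r})\kappa^{-r}/4$. All
constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on
these four numbers unless otherwise stated. Let $M\ge2\kappa$, $c\ge1$ and
$V\in[1,\infty]$. These seven quantities are known, while the $p_j$, $\pi_j$ and
$\lambda_j$ are not. The assumptions are as follows.
\begin{description}
\item[H1:] $p_j\in[\eta,1-\eta]$ for all $j$. In the \emph{zero-inflated model},
$\pi_j\in[\eta,1-\eta]$ for all $j$. In the \emph{plain model}, $\pi_j=0$ for
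all $j$.
\item[H2:] $\lambda_j\in[1,\kappa]$ for all $j$, and
$\sum_j|\lambda_{j+1}-\lambda_j|\le V$.
\item[H3:] $t\ge M$, $c_j\le Bc$ for all $j$, and $c_j\ge c$ for $j\le M$.
\end{description}
The case $V=\infty$ is that of unrestricted drift. Assumption H3 covers flat
epidemic curves, and exponential growth with doubling time at least a fixed
multiple of $M$. In the zero-inflated model, H1 implies assumptions A1--A3 of
\citet{afv}. With known delay distributions, their estimator then has root mean
squared error at most $(\eta n)^{-1/2}$.

For either model and given counts satisfying H3, the minimax error is
\[
R_V=\inf_{\hat\theta}\ \sup\ \|\hat\theta-cfr(t)\|_2,
\qquad \|X\|_2=(\E|X|^2)^{1/2},
\]
where the supremum is over all parameters satisfying H1 and H2.

To treat the two models together, put $i_0=1$ in the zero-inflated model,
$i_0=0$ in the plain model, and $\gamma=i_0M^{-r}$. A death is called
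\emph{regular} if its delay is at least $i_0$. The probability of a regular
death in cohort $j$ is
\[
w_j=v_j\lambda_j^r(\lambda_j^{-r}-\gamma),\qquad v_j=p_j(1-\pi_j)\ge\eta^2 .
\]
For $j\ge i_0$, a regular death is observed by day $t$ with probability
$1/W_j(\lambda_j)$, where
\[
W_j(\lambda)=1/\Prob(T\le j\mid T\ge i_0),\qquad T\sim g_\lambda .
\]
Let $D_j$ be the number of regular deaths observed in cohort $j$. Let $Z$ be the
total number of non-regular deaths, all of which are observed. Then
$n\,cfr(t)=\E Z+\sum_jc_jw_j$, and the estimators below have the form
\begin{equation}\label{eq:form}
\hat\theta=\frac1n\Big(Z+\sum_jU_j\Big),
\end{equation}
where $U_j$ estimates $c_jw_j$. Empty cohorts get $U_j=0$.

\subsection{Estimation with a bound on the total drift}\label{sec:plug}

Both estimators first make the delays exactly geometric on a window. Take
integers $m\ge1$ and $k$ with $2m+2\le k\le2M$. Put
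$h=\lfloor k/(2m+2)\rfloor$ and $k_0=k-(m+1)h\ge k/2$, and form the bins
\[
I_l=\{k_0+lh+1,\dots,k_0+(l+1)h\},\qquad 0\le l\le m .
\]
A death whose delay $i$ lies in one of the bins is \emph{retained} with
probability $b_*/b_i$, where $b_*=\min_{k_0<i\le k}b_i$. This randomization can
be averaged out at the end without increasing the error. A case in a cohort
$j\ge k$ yields a retained death in $I_l$ with probability
$\alpha_jQ(\lambda_j)^l$, where
\[
Q(\lambda)=q(\lambda)^h,\quad
\alpha_j=\beta v_j\lambda_j^r\sigma(\lambda_j),\quad
\beta=\frac{b_*h}{M^r},\quad
\sigma(\lambda)=\frac1h\sum_{i\in I_0}q(\lambda)^i .
\]
Since $b_i\asymp i^{r-1}$ for $i\ge1$ and $q(\lambda)^i\ge e^{-2\kappa i/M}$,
\begin{equation}\label{eq:bins}
\beta\asymp\frac{(k/M)^r}{m},\qquad
\eta^2e^{-4\kappa}\le\frac{\alpha_j}{\beta}\le\kappa^r,\qquad
w_j=\frac{\alpha_j}{\beta}\,G(\lambda_j),
\end{equation}
with $G(\lambda)=(\lambda^{-r}-\gamma)/\sigma(\lambda)$.

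A \emph{block} is a set $\cB$ of consecutive cohorts. Suppose that its least
element is $j\ge4$ and that $\cB\subset[j,2j]$. Use $m=1$ and
$k=\min\{j,\lfloor2M\rfloor\}$, and let $X_0$ and $X_1$ count the retained deaths
of the whole block in the two bins. Define $\hat\lambda\in[1,\kappa]$ by letting
$Q(\hat\lambda)$ be the point of $[Q(\kappa),Q(1)]$ nearest to $X_1/X_0$, with
$\hat\lambda=1$ if $X_0=0$. The \emph{plug-in rule} on $\cB$ is
\begin{equation}\label{eq:plug}
U_i=D_iW_i(\hat\lambda),\qquad i\in\cB .
\end{equation}
This is the weighting of \citet{afv} with a locally fitted delay.

The results are expressed through
\[
J=Mc^{-1/(r+2)},\qquad N=\min\{V,J\},\qquad J_V=(NJ^{r+2})^{1/(r+3)} .
\]
To interpret $J$, note that a cohort $j\le M$ shows about $c(j/M)^r$ regular
deaths, and the timing of each carries information of order $(j/M)^2$ about
$\lambda_j$. Thus $J$ is the follow-up time after which one cohort begins to
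reveal its own delay distribution.

\begin{theorem}\label{thm:bv}
In either model, under H1--H3,
\[
\frac1C\Big\{\frac1{\sqrt n}+\frac cn\Big(1+J_V\,e^{-C\sqrt{\log(1+N)}}\Big)\Big\}
\le R_V\le
C\Big\{\frac1{\sqrt n}+\frac cn\,(1+J_V)\Big\}.
\]
The upper bound is attained by the plug-in rule on suitable blocks. In
particular, for each fixed $V<\infty$, with constants that also depend on $V$,
\begin{equation}\label{eq:fixedV}
R_V\asymp\frac1{\sqrt n}+\frac cn\Big(1+J^{(r+2)/(r+3)}\Big).
\end{equation}
The lower bound in \eqref{eq:fixedV} already holds for sequences $(\lambda_j)$
with at most one jump.
\end{theorem}

All proofs, and the choice of the blocks, are given in the Appendix.

\subsection{A nearly unbiased estimator for unrestricted drift}\label{sec:poly}

For $V=\infty$, the upper bound of Theorem~\ref{thm:bv} amounts to losing the
last $J$ cohorts. It can be improved, although the individual parameters of
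these cohorts cannot be estimated accurately. The idea is to replace $G$ in
\eqref{eq:bins} by a polynomial, and to estimate that polynomial with little or
no bias.

Consider one cohort $j$, a degree $m\ge3$ and a window $k\le j$. Let $X_l$ count
its retained deaths in $I_l$. The \emph{polynomial rule} has two cases,
separated by a large constant $C_1$. In both, $P(y)=\sum_{l\le m}P_ly^l$ is a
truncated Chebyshev series, specified in Lemma~\ref{lem:poly}.

\medskip\noindent\emph{Few deaths: $c_j\beta<C_1m$.} Put
$y(\lambda)=(M/h)(1-Q(\lambda))$, and let $P(y(\lambda))$ approximate
$G(\lambda)$. Expand $P(y(\lambda))=\sum_{l\le m}e_lQ(\lambda)^l$ and set
\[
U_j=\beta^{-1}\sum_{l=0}^me_lX_l .
\]

\noindent\emph{Many deaths: $c_j\beta\ge C_1m$.} Put
$y(\lambda)=(2M/h)(1-Q(\lambda))/(1+Q(\lambda))$, and let $P(y(\lambda))$
approximate $G(\lambda)/(1+Q(\lambda))$. Write $X=X_0+X_1$. If
$X<\eta^2e^{-4\kappa}c_j\beta/2$, set $U_j=0$. Otherwise give the sign $+1$ to
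the retained deaths in $I_0$ and $-1$ to those in $I_1$. Using only the case
labels, form $m$ disjoint groups of $\lfloor X/m\rfloor$ of these deaths. Let
$Y_l$ be $2M/h$ times the mean sign in group $l$, and set
\[
U_j=\beta^{-1}X\sum_{l=0}^mP_l\,Y_1\cdots Y_l .
\]

To state the result, define
\[
\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\ell(s)=\min\Big\{(r+2)s,\ 2s+\frac{2\log c}{r+2}\Big\},
\]
\begin{equation}\label{eq:Psi}
\Psi=\min_{s>0}\Big\{s+\frac{\log\rho\,\log J}{\ell(s)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:free}
In either model, under H1--H3 with $V=\infty$ and $J\ge3$,
\[
\frac1C\Big\{\frac1{\sqrt n}+\frac{cJ}{n}\,\frac{e^{-\Psi}}{(\log J)^{C}}\Big\}
\le R_\infty\le
C\Big\{\frac1{\sqrt n}+\frac{cJ}{n}\,e^{-\Psi}(\log J)^{C}\Big\}.
\]
The upper bound is attained by combining the polynomial and plug-in rules.
\end{theorem}

For $J<3$, Theorem~\ref{thm:bv} gives $R_\infty\asymp n^{-1/2}+c/n$.

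Formula \eqref{eq:Psi} can be read as follows. In a cohort of age $Je^{-s}$, one
more degree divides the bias by $\rho$ and multiplies the variance by about
$e^{\ell(s)}$. Averaging over days absorbs a variance factor of about $J$, so
the affordable degree is $\log J/\ell(s)$. There are about $Je^{-s}$ cohorts of
that age, and the minimum selects the age with the largest total bias.

Since $2s\le\ell(s)\le(r+2)s$,
\begin{equation}\label{eq:Psibounds}
2\sqrt{\frac{\log\rho\,\log J}{r+2}}\le\Psi\le\sqrt{2\log\rho\,\log J}.
\end{equation}
The left inequality is an equality when
$\log c\ge\frac r2\sqrt{(r+2)\log\rho\,\log J}$. The right one is an equality up
to an additive constant when $c$ is bounded.

The lower bounds of both theorems are proved in probability: every estimator
errs by at least the stated amount with probability at least $1/4$, for some
admissible parameters. Apply this to the midpoint of a confidence interval with
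coverage $95\%$ over the whole model. It follows that, for some parameters, the
half-length of the interval is at least the lower bound with probability at
least $1/5$.

\section{Examples: long delays and large daily counts}

Suppose first that $M\to\infty$ with $t/M$ bounded, so that $n\asymp cM$. This
describes an outbreak that has lasted a few mean delays, when the delay is long
compared with the unit in which dates are recorded. The theorems give the
following orders for the minimax error.
\begin{itemize}
\item If $V$ is fixed and $c\le M^{r+2}$, then $R_V\asymp n^{-1/(r+3)}$.
\item If $V=\infty$ and $c\asymp M^a$ for a fixed $0<a<r+2$, then
\[
R_\infty=c^{-1/(r+2)}\exp\Big\{-2\sqrt{\tfrac{\log\rho\,\log J}{r+2}}
+O(\log\log J)\Big\}.
\]
\item If $V=\infty$ and $c$ is bounded, then
\[
R_\infty=\exp\big\{-\sqrt{2\log\rho\,\log n}+O(\log\log n)\big\}.
\]
\end{itemize}
In the zero-inflated model, knowledge of the delay distributions would give
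error $O(n^{-1/2})$ in all three cases.

Suppose instead that $c\ge M^{r+2}$, with any $t\ge M$. Then $J\le1$, and
$R_V\asymp n^{-1/2}+c/n$ for every $V$. The unknown drift costs the cases of a
bounded number of days, however long the delay. The rate $n^{-1/2}$ is
attainable exactly when $c=O(\sqrt n)$.

The simulations of \citet{afv} use $r=1.2$ and negative binomial means $12.6$
and $6$. Letting the mean move between these values corresponds to $M=11.5$,
$\kappa=23/12$ and $\rho\approx6.2$, and any $\eta\le0.06$ is allowed. Then
$1/(r+3)\approx0.24$ and $M^{r+2}\approx2500$. These values only indicate the
regimes, since the constants in the theorems have not been computed.

\section{Concluding remarks}

Under H1--H3, the price of an unknown drifting delay has been determined up to
constants for bounded total drift, and up to powers of $\log J$ for unrestricted
drift. For a finite bound $V$ that grows with $J$, Theorem~\ref{thm:bv} leaves a
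gap of $\exp\{C\sqrt{\log(1+N)}\}$.

The upper bounds use the negative binomial form, the shape $r$, the range of the
mean and, when it is finite, the bound $V$. They concern rates, and no claim is
made about the polynomial rule in moderate samples. The lower bounds extend to
every larger model, including those with unknown shape or nonparametric delays.
They need not hold in smaller models. For instance, if the probability that a
death occurs on the day of confirmation is known for every cohort and is at
least $\eta$, then weighting the same-day deaths by its reciprocal restores
unbiasedness and the rate $n^{-1/2}$. Where the lower bounds exceed $n^{-1/2}$,
recovering that rate therefore requires extra information or assumptions. A
different treatment of the censored data cannot achieve it.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}
\section*{Appendix}

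\subsection{Preliminary results}

Three standard facts are recalled first. For $\xi>1$, let $\cE_\xi$ be the
filled ellipse with foci $1$ and $\kappa$ whose boundary is
$\{\frac{\kappa+1}2+\frac{\kappa-1}4(z+z^{-1}):|z|=\xi\}$. Since
$\rho+\rho^{-1}=2(\kappa+1)/(\kappa-1)$, the major axis of $\cE_\rho$ is
$[0,\kappa+1]$. Let $\err_m(f)$ be the error of best uniform approximation of
$f$ on $[1,\kappa]$ by polynomials of degree at most $m$.

\begin{description}
\item[F1] \citep[Chapter 8]{trefethen}. Let $f$ be holomorphic near $\cE_\xi$
and bounded by $A$ on it. Then its $l$-th Chebyshev coefficient on $[1,\kappa]$
has modulus at most $2A\xi^{-l}$, and its Chebyshev series converges to $f$ in
the interior of $\cE_\xi$. The $l$-th Chebyshev polynomial of $[1,\kappa]$ is
bounded by $\xi^l$ on $\cE_\xi$.
\item[F2] \citep{lns,cailow}. For continuous $f$ there are probability measures
$\nu_0,\nu_1$ on $[1,\kappa]$ with equal moments up to order $m$ and
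$\int f\,d(\nu_1-\nu_0)=2\err_m(f)$.
\item[F3] \citep[two fuzzy hypotheses; see][Section 2.7.4]{tsybakov}. Suppose
that two priors give marginal laws of the data with $\chi^2$ divergence at most
$1/9$. Suppose that under prior $i$ the target is within $\Delta/4$ of
$\theta_i$ with probability at least $9/10$, where
$|\theta_1-\theta_0|\ge\Delta$. Then every estimator errs by at least $\Delta/4$
with probability at least $1/4$, for some parameter value.
\end{description}
For the constants in F3, note that the total variation distance is at most
$1/6$. The test that selects the $\theta_i$ nearest to the estimate thus has
error probabilities summing to at least $5/6$, and $(5/6-1/5)/2>1/4$.

\begin{lemma}\label{lem:W}
Let $\lambda\in[1,\kappa]$, $x=j/M$ and $\bar x=\min\{x,1\}$. For $j\ge1$,
\[
W_j(\lambda)\asymp\bar x^{-r},\qquad 0\le-(\log W_j)'(\lambda)\le Ce^{-x/2}.
\]
For $i_0\le j\le M$, one has $-(\log W_j)'(\lambda)\ge1/C$.
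\end{lemma}

\begin{proof}
For $i\ge1$, $g_\lambda(i)\le CM^{-r}i^{r-1}e^{-i/M}$, and
$g_\lambda(i)\asymp M^{-r}i^{r-1}$ if also $i\le3M$. Moreover
$g_\lambda(0)\asymp M^{-r}$ and $\Prob(T\ge i_0)\ge1-2^{-r}$. Summing gives the
order of $W_j$. With $\bar T=\E(T\mid i_0\le T\le j)\le j$, differentiation
gives
\[
-(\log W_j)'=\frac{\E(T\mid T\ge i_0)-\bar T}{Mq}
=\frac{\E\{(T-\bar T)\mathbf 1_{\{T>j\}}\mid T\ge i_0\}}{Mq}.
\]
This lies between $0$ and $CM^{-r-1}\sum_{i>j}i^re^{-i/M}\le Ce^{-x/2}$. If
$j\le M$, it is at least $\Prob(2M<T\le3M)\ge1/C$.
\end{proof}

\subsection{Proofs of the upper bounds}

Since $Z$ has variance at most $n$, it suffices to bound
$\sum_j(U_j-c_jw_j)$. All ranges of cohorts are understood to stop at $t$.

The variables $D_jW_j(\lambda_j)$ are independent, with means $c_jw_j$ and
variances at most $c_jW_j(\lambda_j)\le Cc_j\{1+(M/j)^{r+2}\}$. As
$M^{r+2}=cJ^{r+2}$, for every $j_0\ge1$,
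\begin{equation}\label{eq:oracle}
\Big\|\sum_{j\ge j_0}\{D_jW_j(\lambda_j)-c_jw_j\}\Big\|_2^2
\le Cn+Cc^2J^{r+2}j_0^{-r-1}.
\end{equation}

\begin{lemma}\label{lem:plug}
Let $\cB\subset[j,2j]$ be a block of at most $L$ cohorts with least element
$j\ge4$, and let $\osc(\cB)=\max_{i,i'\in\cB}|\lambda_i-\lambda_{i'}|$. The
plug-in rule satisfies
\[
\Big\|\sum_{i\in\cB}\{U_i-D_iW_i(\lambda_i)\}\Big\|_2
\le Cc\big\{\sqrt L\,(J/j)^{(r+2)/2}+L\osc(\cB)\big\}.
\]
\end{lemma}

\begin{proof}
Let $n_\cB=\sum_{i\in\cB}c_i$, which may be assumed positive, and let $x$ and
$\bar x$ be as in Lemma~\ref{lem:W}. The ratio $\bar Q=\E X_1/\E X_0$ is a
weighted mean of the $Q(\lambda_i)$. Hence $\bar Q=Q(\bar\lambda)$ for some
$\bar\lambda$ between the smallest and the largest $\lambda_i$. Write
$\hat Q=Q(\hat\lambda)$. From $X_0|\hat Q-\bar Q|\le|X_1-\bar QX_0|$ and
$|\hat Q-\bar Q|\le1$ it follows that
\[
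(\E X_0)\,|\hat Q-\bar Q|\le|X_1-\bar QX_0|+|X_0-\E X_0| .
\]
Both variables inside the absolute values on the right are centred sums of
independent terms, with variance at most $2\E X_0$. By \eqref{eq:bins},
$\E X_0\asymp n_\cB\bar x^r$. Also $|Q'|\asymp\bar x$ on $[1,\kappa]$. Therefore
$\|\hat\lambda-\bar\lambda\|_2\le C(n_\cB\bar x^{r+2})^{-1/2}$.

Let $D=\sum_{i\in\cB}D_i$. By Lemma~\ref{lem:W}, its mean and variance are at
most $Cn_\cB\bar x^r$, and $|W_i'|\le C\bar x^{-r}e^{-x/2}$ for $i\in\cB$. The
sum in the statement is thus bounded in absolute value by
\[
C\bar x^{-r}e^{-x/2}\big\{(\E D)\big(|\hat\lambda-\bar\lambda|+\osc(\cB)\big)
+\kappa|D-\E D|\big\}.
\]
The norm of this is at most
$Ce^{-x/2}\{\sqrt{n_\cB}\,\bar x^{-(r+2)/2}+n_\cB\osc(\cB)\}$. To finish, use
$n_\cB\le BcL$ and
$e^{-x/2}\bar x^{-(r+2)/2}\le Cx^{-(r+2)/2}=C\sqrt c\,(J/j)^{(r+2)/2}$.
\end{proof}

\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:bv}.}
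Let $j_0=\max\{4,\lceil J_V\rceil\}$, and set $U_j=0$ for $j<j_0$. This causes
an error of at most $Bcj_0\le Cc(1+J_V)$. The right side of \eqref{eq:oracle} is
at most $Cn+Cc^2(1+J_V)^2$, because either $J<1$ or $J^{r+2}\le J_V^{r+3}$.

For $j=j_0,2j_0,4j_0,\dots$, divide $[j,2j)$ into blocks of length
\[
L=\big\lceil(J_V/N)(J_V/j)^{r/3}\big\rceil,
\]
the last one possibly shorter, and use \eqref{eq:plug} on each. If $N=J$, then
$L=1$. Otherwise $N=V\ge1$ and $L\le j$. In both cases there are at most $2j/L$
blocks. The first terms in Lemma~\ref{lem:plug} add up to at most
\[
Cc\,(LN)^{-1/2}J_V^{3/2}(J_V/j)^{r/2}\le CcJ_V(J_V/j)^{r/3}.
\]
The second terms vanish if $L=1$. If $L\ge2$, then $N=V$, and they add up to at
most $CcLV\le CcJ_V(J_V/j)^{r/3}$. The sum over the dyadic values of $j$ is at
most $CcJ_V$. Division by $n$ gives the result. \qed

\medskip
For the polynomial rule, put $\tau_j(k)=(k/M)^2\max\{1,c_j(k/M)^r\}$.

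\begin{lemma}\label{lem:poly}
There are constants $C_1$ and $C$ with the following property. Suppose that
$m\ge3$, $2m+2\le k\le j$, $x=k/M\le1/(Cm^2)$ and $\tau=\tau_j(k)\le1$. Then $P$
can be chosen, independently of the unknown parameters, so that
\[
|\E U_j-c_jw_j|\le Cc_jm^r\rho^{-m},\qquad
\E U_j^2\le c_j^2\,(m^C/\tau)^{m+r}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of $P$.} Let $\tilde G$ be $G$ in the case of few deaths and
$G/(1+Q)$ in the case of many. For complex $|\zeta|\le3\kappa$, the binomial
expansion gives $\sigma(\zeta)=1+O(x)$ and
$Q(\zeta)=1-h\zeta/M+O(h^2/M^2)$. Hence $y(\zeta)=\zeta+O(x)$ in both cases. By
Rouch\'e's theorem, every point of the disc $|y|<2\kappa$ has exactly one
preimage $\zeta(y)$ in $|\zeta|<3\kappa$, counted with multiplicity. The map
$\zeta(y)=y+O(x)$ is therefore holomorphic.

The ellipse $\cE_{\rho^{1-1/m}}$ lies in this disc, and its points have real
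part at least $1/(Cm)$. Since $x$ is small, the same bound, with another
constant, holds for the real part of $\zeta(y)$. So $\tilde G(\zeta(y))$ is
holomorphic near the ellipse and bounded there by $Cm^r$. Let $P$ be its
Chebyshev series truncated at degree $m$.

For $\lambda\in[1,\kappa]$, the real number $y(\lambda)$ is within $O(x)$ of
$[1,\kappa]$. It thus lies in $\cE_{\rho^{1/m}}$, whose major axis extends
beyond $[1,\kappa]$ by an amount of order $m^{-2}$. By F1,
\begin{equation}\label{eq:approx}
|P(y(\lambda))-\tilde G(\lambda)|\le Cm^r\sum_{l>m}\rho^{-l(1-2/m)}
\le Cm^r\rho^{-m}.
\end{equation}
In particular $|P(y(\lambda))|\le C$. The three-term recurrence of the Chebyshev
polynomials also gives $\sum_l|P_l|\le C^m$. Below, $M/h\le Cm/x$ is used.

\emph{Few deaths.} Here $\E U_j=c_j(\alpha_j/\beta)P(y(\lambda_j))$, so the bias
bound follows from \eqref{eq:bins} and \eqref{eq:approx}. Since
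$|e_l|\le(Cm/x)^m$ and $\sum_lX_l\le c_j$,
\[
|U_j|\le Cc_jm\,x^{-r}(Cm/x)^m .
\]
In this case $c_jx^r\le Cm^2$, so $x^{-2}\le Cm^2/\tau$. This gives the second
bound.

\emph{Many deaths.} The count $X$ is binomial with mean
$c_j\alpha_j(1+Q(\lambda_j))\ge\eta^2e^{-4\kappa}c_j\beta$. Let $\mathcal G$ be
the event $X\ge\eta^2e^{-4\kappa}c_j\beta/2$. Take $C_1$ so large that
$c_jx^r\ge1$, that $X\ge m$ on $\mathcal G$, and that Chernoff's bound gives
$\Prob(\mathcal G^c)\le\rho^{-m}$. Then $\tau=c_jx^{r+2}$.

Condition on the set of cases retained in $I_0\cup I_1$. On $\mathcal G$, the
$Y_l$ are then independent with mean $y(\lambda_j)$ and second moment at most
\[
C+\Big(\frac{2M}h\Big)^2\frac{2m}X\le C+\frac{Cm^4}{c_jx^{r+2}}
\le\frac{Cm^4}\tau .
\]
Consequently
\begin{align*}
\E U_j&=\beta^{-1}\E(X\mathbf 1_{\mathcal G})\,P(y(\lambda_j))\\
&=c_j\frac{\alpha_j}\beta\,(1+Q(\lambda_j))\,P(y(\lambda_j))+O(c_j\rho^{-m}),
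\end{align*}
and the bias bound follows as before. Finally,
$\E U_j^2\le\beta^{-2}\E(X^2)(Cm^4/\tau)^m$ and $\E X^2\le C(c_j\beta)^2$.
\end{proof}

The definitions of $J$ and $\ell$ give the identity
\begin{equation}\label{eq:ell}
x^2\max\{1,cx^r\}=e^{-\ell(s)}\qquad\text{for } x=Je^{-s}/M .
\end{equation}
For bounded $J$, both bounds of Theorem~\ref{thm:free} follow from
Theorem~\ref{thm:bv} and \eqref{eq:Psibounds}. In proving them, $J$ may
therefore be taken larger than any given constant.

\medskip
\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:free}.}
Put $\Lambda=\sqrt{\log J}$, so that $\Psi\asymp\Lambda$. Let
$j_1=\lceil Je^{-\Psi}\rceil$ and $j_2=\lceil Je^{2\Psi/r}\rceil$.

For $j<j_1$ set $U_j=0$, at a cost of at most $CcJe^{-\Psi}$. For $j\ge j_2$ use
the plug-in rule on single cohorts. By \eqref{eq:oracle} and
Lemma~\ref{lem:plug}, the norm of their total error is at most
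\[
C\big\{\sqrt n+c\sqrt J+cJ(J/j_2)^{r/2}\big\}\le C\big(\sqrt n+cJe^{-\Psi}\big).
\]

It remains to treat $j_1\le j<j_2$. Fix $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
\frac{\log\rho}{2\varepsilon}>\Big(1+\frac2r\Big)\sqrt{2\log\rho}.
\end{equation}
Let $k_j$ be the largest $k\le j$ with $\tau_j(k)\le e^{-\varepsilon\Lambda}$,
and put $\ell_j=-\log\tau_j(k_j)\ge\varepsilon\Lambda$. Since
$\tau_j(k)\le B(k/J)^2$ for $k\le J$, one has $k_j\ge\sqrt J$. There are two
possibilities.
\begin{itemize}
\item[(a)] $k_j=j$. Then $j<M$, so $c_j\ge c$, and $\tau_j(j)<1$ forces $j<J$.
With $s=\log(J/j)\in(0,\Psi]$, \eqref{eq:ell} gives
$\ell_j\le\ell(s)\le C\Lambda$.
\item[(b)] $k_j<j$. Since $\tau_j(k+1)\le2^{r+2}\tau_j(k)$, maximality gives
$\ell_j\le2\varepsilon\Lambda$.
\end{itemize}
Use the polynomial rule with window $k_j$ and degree
$m_j=\lfloor\Lambda^2/\ell_j-K_0\log\Lambda\rfloor$, where $K_0$ is a large
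constant. Then $m_j\asymp\Lambda$ and $k_j/M\le e^{-\varepsilon\Lambda/2}$, so
Lemma~\ref{lem:poly} applies.

For the variance, note that if $K_0$ is large enough,
\begin{align*}
(m_j+r)(\ell_j+C\log m_j)
&\le\Lambda^2-(K_0\log\Lambda-r)\varepsilon\Lambda
+C\frac\Lambda\varepsilon\log\frac\Lambda\varepsilon\\
&\le\Lambda^2-\Lambda\log\Lambda .
\end{align*}
The $U_j$ are independent, so the variance of their sum is at most
\[
j_2B^2c^2Je^{-\Lambda\log\Lambda}\le c^2J^2e^{-2\Psi}.
\]

The bias of $U_j$ is at most $c\Lambda^C\exp(-\Lambda^2\log\rho/\ell_j)$. In
case (a), \eqref{eq:Psi} gives $\Lambda^2\log\rho/\ell_j\ge\Psi-s$. These biases
therefore add up to at most
\[
c\Lambda^Ce^{-\Psi}\sum_{j_1\le j<J}\frac Jj\le c\Lambda^C(1+\Psi)Je^{-\Psi}.
\]
In case (b) they add up to at most
$j_2c\Lambda^Ce^{-\Lambda\log\rho/(2\varepsilon)}$. By \eqref{eq:Psibounds} and
\eqref{eq:eps}, this is at most $cJe^{-\Psi}$. Adding the contributions and
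dividing by $n$ completes the proof. \qed

\subsection{Proofs of the lower bounds}

First take $\lambda_j=1$ and $\pi_j=i_0/2$ for all $j$, and compare
$p_j\equiv1/2$ with $p_j\equiv1/2+1/(8\sqrt n)$. Even if all final outcomes are
revealed, the $\chi^2$ divergence is at most $e^{1/16}-1<1/9$. By F3, this gives
the term $n^{-1/2}$ in both theorems. The other terms may be proved separately,
since a maximum is at least an average.

They are obtained in a submodel in which the number of observed deaths carries
no information. For $j\ge i_0$, put
\[
a_j(\lambda)=\frac{\sum_{i=i_0}^jb_iq(1)^i}{\sum_{i=i_0}^jb_iq(\lambda)^i},
\qquad
\phi_j(\lambda)=\frac{W_j(\lambda)}{W_j(1)}
=\frac{\lambda^{-r}-\gamma}{1-\gamma}\,a_j(\lambda).
\]
If $i_0=1$, also put $a_0=a_1$ and $\phi_0=\phi_1$. On $[1,\kappa]$ one has
$a_j\ge1$, and $\phi_j\le1$ by Lemma~\ref{lem:W}. With $w_*=(1-2^{-r})/4$, set
\begin{equation}\label{eq:sub}
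w_j=w_*\phi_j(\lambda_j),\qquad p_j=i_0/2+w_j .
\end{equation}
This determines
\[
v_j=\frac{w_j}{1-\gamma\lambda_j^r}
=\frac{w_*\lambda_j^{-r}a_j(\lambda_j)}{1-\gamma}\in[\eta,1/4].
\]
In the plain model $p_j=v_j$. In the zero-inflated model $p_j\in[1/2,3/4]$ and
$1-\pi_j=v_j/p_j\in[\eta,1/2]$. Thus H1 holds for every choice of the
$\lambda_j$ in $[1,\kappa]$.

\begin{lemma}\label{lem:lik}
Let $1\le k\le M$ and $x=k/M$. In the submodel \eqref{eq:sub}, consider $n'$
cases from cohorts $j\le k$ that share the value $\lambda$. Let $\cL_\lambda$ be
the likelihood ratio of their data with respect to $\lambda=1$. Then $\cL$ and
$a_1,\dots,a_k$ extend holomorphically to a neighbourhood of the disc
$|\zeta-1|\le1/(10x)$. On this disc,
\[
|a_j(\zeta)-1|\le\tfrac12,\qquad
\E_1|\cL_\zeta|^2\le\exp\big(Cn'x^{r+2}|\zeta-1|^2\big),
\]
where $\E_1$ denotes expectation at $\lambda=1$.
\end{lemma}

\begin{proof}
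Cohort $0$ has likelihood ratio $1$ in both models, so consider one case in a
cohort $1\le j\le k$. The probability of an observed regular death is
$w_*/W_j(1)\le Cx^r$, and that of a non-regular death is $i_0/2$. Neither
depends on $\lambda$. The likelihood ratio equals
$a_j(\lambda)\{q(\lambda)/q(1)\}^i$ for an observed regular death with delay
$i$, and $1$ for every other outcome.

For $i\le k$ and $\zeta$ in the disc,
\[
\big|\{q(\zeta)/q(1)\}^i-1\big|\le e^{2x|\zeta-1|}-1\le3x|\zeta-1|\le0.3 .
\]
Since $1/a_j(\zeta)$ is a weighted mean of these powers,
$|a_j(\zeta)-1|\le5x|\zeta-1|\le1/2$. The likelihood ratio of the case therefore
differs from $1$ by at most $Cx|\zeta-1|$, and only on an event of probability
at most $Cx^r$. Its mean is $1$ for complex $\zeta$ too, by the definition of
$a_j$. Its second absolute moment is thus at most $1+Cx^{r+2}|\zeta-1|^2$.
Multiply over the independent cases.
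\end{proof}

\noindent\emph{One jump.} Let $k=\lfloor J^{(r+2)/(r+3)}\rfloor\le M$. Compare
$\lambda_j\equiv1$ with the sequence equal to $1+\varepsilon$ for $j\le k$ and
to $1$ for $j>k$. If $k=0$, the data have the same law in both cases. If
$k\ge1$, then $ck(k/M)^{r+2}\le1$, and Lemma~\ref{lem:lik} bounds the $\chi^2$
divergence by $e^{C\varepsilon^2}-1$. This is at most $1/9$ for a small constant
$\varepsilon\le\min\{1/10,\kappa-1\}$. By the last claim of Lemma~\ref{lem:W},
each $p_j$ with $j\le k$ decreases by at least $1/C$. By H3 and F3,
\begin{equation}\label{eq:jump}
R_V\ge\frac{c}{Cn}\Big(1+J^{(r+2)/(r+3)}\Big).
\end{equation}

\noindent\emph{Many jumps.} Write $\delta_m=m^{r-1}\rho^{-m}$.

\begin{lemma}\label{lem:many}
There is a constant $C_0$ such that, for each $\varepsilon>0$, the following
holds for some $m_\varepsilon$ and $C_\varepsilon$. Let $K$, $L$ and
$m\ge m_\varepsilon$ be positive integers, and put $x=KL/M$ and
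$\tau=x^2\max\{1,cLx^r\}$. If
\[
(K+1)\kappa\le V,\quad x\le e^{-\varepsilon m},\quad
K(C_0\tau)^{m+1}\le\tfrac1{10},\quad K\delta_m^2\ge m,
\]
then $R_V\ge cKL\,\delta_m/(C_\varepsilon n)$.
\end{lemma}

\begin{proof}
Divide cohorts $1,\dots,KL$ into $K$ blocks of length $L$. Each block gets one
value of $\lambda$, and all other cohorts get $\lambda=1$. The first condition
ensures H2. Apart from a constant, a block $\cB$ with $n_\cB$ cases contributes
$w_*n_\cB\Phi(\lambda)$ to $n\,cfr(t)$, where
\[
\Phi(\lambda)=\frac{\lambda^{-r}-\gamma}{1-\gamma}\,\bar a(\lambda)\in[0,1],
\qquad \bar a=\frac1{n_\cB}\sum_{j\in\cB}c_ja_j .
\]

\emph{Step 1: $\Phi$ is far from polynomials.} Substitute
\[
\lambda=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\vartheta
=\frac{(\kappa-1)\rho}4\,\big|1-e^{\mathrm i\vartheta}/\rho\big|^2 .
\]
Since $(1-z)^{-r}=\sum_lb_lz^l$, the Fourier coefficient of $\lambda^{-r}$ of
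order $m+1$ is a positive constant times
$\sum_lb_lb_{l+m+1}\rho^{-2l-m-1}\ge b_{m+1}\rho^{-m-1}$. The same coefficient
vanishes for polynomials in $\lambda$ of degree at most $m$. Hence
$\err_m(\lambda^{-r})\ge\delta_m/C$.

Fix an integer $u$ with $\varepsilon u>2\log\rho$, and let $S$ be the Taylor
polynomial of $1/\bar a$ at $1$ of degree $u$. By Lemma~\ref{lem:lik},
$|1/\bar a|\le2$ on the disc of radius $1/(10x)$. For $m$ large, Cauchy's
estimate gives $|1/\bar a-S|\le4(10\kappa x)^{u+1}$ and $|S|\le4$ on
$[1,\kappa]$. Now $\lambda^{-r}=\gamma+(1-\gamma)\Phi/\bar a$. Multiplying the
best approximation of $\Phi$ by $S$ shows that
\[
\err_{m+u}(\lambda^{-r})\le4\err_m(\Phi)+4(10\kappa x)^{u+1}.
\]
The last term is $o(\delta_m)$ as $m\to\infty$, since
$x\le e^{-\varepsilon m}$. Therefore $\err_m(\Phi)\ge\delta_m/C_\varepsilon$ for
$m\ge m_\varepsilon$.

\emph{Step 2: the priors cannot be distinguished.} For each block, take the two
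measures that F2 gives for $\Phi$, and mix each in equal parts with the point
mass at $1$. The resulting measures $\nu_0,\nu_1$ have equal moments up to order
$m$, and $\int\Phi\,d(\nu_1-\nu_0)=\err_m(\Phi)$. The marginal likelihood ratios
$f_i=\int\cL_\lambda\,d\nu_i(\lambda)$ of the block are at least $1/2$.

On the circle $|\zeta-1|=1/(10\sqrt\tau)\le1/(10x)$, Lemma~\ref{lem:lik} with
$n'\le BcL$ gives $\E_1|\cL_\zeta|^2\le C$. By Cauchy's formula, the $l$-th
Taylor coefficient of $\cL$ at $1$ has $L^2$ norm at most $C(10\sqrt\tau)^l$.
The third condition implies $\tau<1/C_0$, so $10\kappa\sqrt\tau\le1/2$ if $C_0$
is large. The terms with $l\le m$ cancel in $f_1-f_0$. Thus, for $C_0$ large,
\[
\E_1\frac{(f_1-f_0)^2}{f_0}\le C\Big\{\sum_{l>m}(10\kappa\sqrt\tau)^l\Big\}^2
\le(C_0\tau)^{m+1}.
\]
Under prior $i$, draw the values of the $K$ blocks independently, each from its
own $\nu_i$. The $\chi^2$ divergence between the marginal laws of all the data
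is at most $\exp\{K(C_0\tau)^{m+1}\}-1\le e^{1/10}-1<1/9$.

\emph{Step 3: the targets are separated.} Since $KL\le M$, H3 gives
$cL\le n_\cB\le BcL$. The prior means of $n\,cfr(t)$ differ by at least
$\Delta=cKL\delta_m/C_\varepsilon$, and the prior variances are at most
$K(BcL)^2$. By Chebyshev's inequality, a deviation of $\Delta/4$ has probability
at most $16B^2C_\varepsilon^2/(K\delta_m^2)$. By the fourth condition, this is
at most $1/10$ for $m\ge m_\varepsilon$. Now F3 applies.
\end{proof}

\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:bv}.}
Since $J_V=N^{1/(r+3)}J^{(r+2)/(r+3)}$, inequality \eqref{eq:jump} settles the
case of bounded $N$ and the claims about fixed $V$.

For large $N$, put $\Lambda=\sqrt{\log N}$ and apply Lemma~\ref{lem:many} with
\[
K=\lfloor Ne^{-\Lambda}\rfloor,\qquad L=\lfloor J_V/N\rfloor,\qquad
m=\lceil\Lambda\rceil,\qquad\varepsilon=1/2 .
\]
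As $N\le J_V\le J\le M$, one has $L\ge1$, $KL\asymp J_Ve^{-\Lambda}$ and
$x\le e^{-\Lambda}$. Moreover
\[
cLx^{r+2}=L\Big(\frac{KL}J\Big)^{r+2}
\le\frac{J_V^{r+3}}{NJ^{r+2}}\,e^{-(r+2)\Lambda}=e^{-(r+2)\Lambda}.
\]
Hence $\tau\le e^{-2\Lambda}$. Since $\log K=\Lambda^2-\Lambda+o(1)$, all four
conditions hold for large $N$. The lemma gives
$R_V\ge cJ_Ve^{-C\Lambda}/(Cn)$. \qed

\medskip
\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:free}.}
Let $J$ be large, put $\Lambda=\sqrt{\log J}$, and let $s$ attain the minimum in
\eqref{eq:Psi}. Both $s$ and $\Lambda^2\log\rho/\ell(s)$ are at most
$\Psi\le C\Lambda$. As $\ell(s)\asymp s$, it follows that
$s\asymp\ell(s)\asymp\Lambda$. Take
\[
L=1,\qquad K=\lfloor Je^{-s}\rfloor,\qquad
m=\lceil\Lambda^2/\ell(s)\rceil+K_0,
\]
where $K_0$ is a large constant integer. Then $m\asymp\Lambda$, so
$x\le e^{-s}\le e^{-\varepsilon m}$ for a constant $\varepsilon>0$. Also
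$K\delta_m^2\ge e^{\Lambda^2-C\Lambda}\ge m$. By \eqref{eq:ell},
$\tau\le e^{-\ell(s)}$, and so
\begin{align*}
\log\{K(C_0\tau)^{m+1}\}&\le\Lambda^2-(m+1)\{\ell(s)-\log C_0\}\\
&\le C\Lambda-K_0\{\ell(s)-\log C_0\}.
\end{align*}
This is below $-\log10$ if $K_0$, and then $J$, are large enough.
Lemma~\ref{lem:many} now yields
\[
R_\infty\ge\frac{cJe^{-s}m^{r-1}\rho^{-m}}{Cn}
\ge\frac{cJ}{Cn}\,\Lambda^{r-1}e^{-\Psi},
\]
as required. \qed

\end{document}
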